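\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}
\def\cB{\mathcal{B}}\def\cP{\mathcal{P}}\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
\def\sF{\mathscr{F}}\def\sL{\mathscr{L}}\def\fA{\mathfrak{A}}
\DeclareMathOperator*{\vsup}{v-sup}
\DeclareMathOperator{\cl}{cl}

\title{A short proof of Bellman's principle for\\ vector-valued robust stochastic control}
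\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{350pt}}
\hline\\[-.4em]
\textsc{Abstract:} &
We give a short proof of the set-valued Bellman principle of Cialenco and
Kov\'a\v{c}ov\'a. The setting is theirs: discrete time, a finite horizon,
finitely many models, and a vector preorder for which finite families of random
vectors have suprema. We show that the backward recursion produces the image of
the admissible strategies under a nested worst-case expectation. The weak
principle then follows from one chain of inequalities for a fixed strategy.
Under rectangularity all terms of the chain are equivalent. This gives the
strong principle, with equality of the value sets if the preorder is
antisymmetric. The ordering cone need not be closed, and suprema may be chosen
arbitrarily.\\[.5em]
\textsc{Keywords:} & Bellman's principle; robust control; multi-objective
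criteria; nested expectation; rectangularity; vector preorder.\\
\textsc{MSC2020:} & Primary 90C39; Secondary 90C29, 93E20\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

A controller who cannot tell which of several probabilistic models is correct
may judge each strategy by its worst expected loss. The worst case can be taken
once for the whole horizon, or afresh in every period. Backward recursion
computes the second, nested, quantity. For scalar losses the two agree when the
family of models is rectangular; see \cite{ES03,Iye05,Sha16}.

With several objectives, the worst case can be understood as a least upper bound
of vectors, also called an ideal point \cite{Loh11}. Static problems of this
kind are treated in \cite{KL12,FW14}. In dynamic problems with several
objectives the value function is a set, and Bellman's principle becomes a
relation between sets \cite{FR17,KR21}.

Cialenco and Kov\'a\v{c}ov\'a \cite{CK24} combined these two lines of work. They
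consider a finite horizon, finitely many models, and a vector preorder for which
the required suprema exist. Their main result compares the set $\cV_t$ of
attainable worst-case losses with the set $\cR_t$ obtained by one backward step
from $\cV_{t+1}$, and with the set $\cB_t$ obtained by the full backward
recursion. The weak principle says that $\cV_t$ lies below the other two sets in
two set orders \cite[Theorems~3.2 and~3.3]{CK24}. The strong principle says
that, under rectangularity, the reverse relations hold too, and that the three
sets then coincide if the preorder is antisymmetric
\cite[Theorems~3.6--3.8]{CK24}. The proof treats ten inclusions separately, four
of them by backward induction, and keeps track of the chosen suprema along the
way.

We derive all five theorems from two observations. Write $\rho_t$ for the
worst-case conditional expectation at time $t$, and $L^\varphi$ for the terminal
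loss of a strategy $\varphi$. \textbf{First}, as $\varphi$ ranges over the
admissible strategies, the vectors
\[
\rho_tL^\varphi,\qquad \rho_t\rho_{t+1}L^\varphi,\qquad
\rho_t\rho_{t+1}\cdots\rho_TL^\varphi
\]
range over $\cV_t$, $\cR_t$ and $\cB_t$, up to the choice of suprema.
\textbf{Second}, for each $\varphi$ these three vectors increase from left to
right, and under rectangularity they are equivalent. Thus no inclusion needs an
argument of its own, and the only induction on sets is a substitution in the
definition of $\cB_t$.

The ingredients have a long history. Evaluating a fixed strategy by monotone
operators is the method of abstract dynamic programming \cite{Den67}. Nested
criteria are standard in the scalar theory \cite{Rus10,Sha16}, and our argument
is closest to the comparison of nested and static criteria in \cite{Sha16}. For
multi-objective Markov decision processes without model uncertainty,
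\cite{FKNR26} also passes from the values of individual policies to a recursion
for sets. The one-step inequality for $\rho_t$ and the nested form of
rectangularity both appear in \cite[Remark~3.5]{CK24}. What we add is the
explicit description of $\cB_t$, valid without rectangularity, and the resulting
reduction of the whole principle to that inequality. No result of \cite{CK24} is
assumed. Comparisons and statement numbers refer to its arXiv version of June
2024; we have not seen the 2026 version cited in \cite{FKNR26}.

Section~\ref{sec:prelim} describes the model and proves two properties of
$\rho_t$. Section~\ref{sec:dpp} contains the weak and strong principles. The
remaining sections are not part of that proof: Section~\ref{sec:comp} treats
upper images for the component-wise order, and Section~\ref{sec:ex} gives an
example.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{CK24} and make its conventions explicit. Put
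$\cT=\{0,\dots,T\}$ and $\cT'=\{0,\dots,T-1\}$. Fix a filtered probability space
$(\Omega,\sF,(\sF_t)_{t\in\cT},\bP)$ and a finite non-empty family of models
$\bQ_\theta\ll\bP$, $\theta\in\Theta$. The initial state is deterministic and
$\sF_0$ is trivial. We write $\sL_t=L^1(\Omega,\sF_t,\bP;\bR^d)$. Relations
between random vectors hold $\bP$-a.s.

As the formulation in \cite{CK24} requires, the conditional expectation
$\bE_t^\theta$ under $\bQ_\theta$ given $\sF_t$ is taken to map $\sL_T$ into
$\sL_t$. If $\bQ_\theta$ is not equivalent to $\bP$, a version must be specified
on the event $N_t^\theta$ where the density of $\bQ_\theta$ on $\sF_t$ vanishes.
There we use the conditional expectation under $\bP$. These events increase with
$t$, so the tower property $\bE_t^\theta\bE_{t+1}^\theta=\bE_t^\theta$ holds
$\bP$-a.s.

A state $S_t$ is an $\sF_t$-measurable random vector, and $\fA_t(S_t)$ is the set
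of $\sF_t$-measurable controls allowed in that state. A control $\varphi_t$
leads to the state
\[
S_{t+1}^{\varphi_t}=F(t,S_t,\varphi_t,Z_{t+1}),
\]
where $F$ is measurable and $Z$ is an adapted factor process. A strategy is
admissible when each of its steps is allowed. That is, $\fA^T(S_T)$ consists of
the empty strategy, and
\begin{equation}\label{eq:adm}
\fA^t(S_t)=\bigl\{(\varphi_t,\psi):\ \varphi_t\in\fA_t(S_t),\
\psi\in\fA^{t+1}(S_{t+1}^{\varphi_t})\bigr\},\qquad t\in\cT'.
\end{equation}
A strategy $\varphi\in\fA^t(S_t)$ leads from $S_t$ to a terminal state
$S_T^\varphi$ and incurs the loss $L^\varphi=\ell(S_T^\varphi)\in\sL_T$, where
$\ell$ is a given $\bR^d$-valued function.

\subsection{Vector preorder and set relations}

Let $C\subseteq\bR^d$ be a convex cone containing $0$. Write $x\preceq y$ if
$y-x\in C$, and $x\simeq y$ if $x\preceq y\preceq x$. The same symbols are used
for random vectors, and $\sL_t(C)=\{X\in\sL_t:0\preceq X\}$. For
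$\cU,\cW\subseteq\sL_t$ put
\[
\cU\preccurlyeq\cW\iff\cW\subseteq\cU+\sL_t(C),\qquad\qquad
\cU\curlyeqprec\cW\iff\cU\subseteq\cW-\sL_t(C).
\]
Both relations are transitive. Both hold if $\cU=\{U_i\}_{i\in I}$ and
$\cW=\{W_i\}_{i\in I}$ with $U_i\preceq W_i$ for every $i$.

We write $\cU\simeq\cW$ if every element of either set is equivalent to an
element of the other. Replacing a set by an equivalent one affects neither set
relation. If $\preceq$ is antisymmetric, then $\simeq$ is equality, both for
vectors and for sets.

\subsection{Suprema and worst-case expectations}

\begin{definition}
A \emph{supremum} of a family in $\sL_t$ is an upper bound $V\in\sL_t$ such that
$V\preceq W$ for every upper bound $W\in\sL_t$. The symbol $\vsup^t$ denotes any
supremum; the choice may differ from one occurrence to the next.
\end{definition}

The standing hypothesis of \cite{CK24} is in force from now on.

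\begin{assumption}\label{as:sup}
For each $t\in\cT$, every finite non-empty family in $\sL_t$ has a
supremum.\footnote{In \cite{CK24} the families are indexed by $\Theta$, which is
equivalent when $|\Theta|\ge2$. With one model no assumption is needed:
conditional expectation preserves the subspace $C\cap(-C)$, so the tower
property makes all terms of \eqref{eq:chain} equivalent.}
\end{assumption}

We need the classical fact that conditional expectation preserves order; see
\cite{Pfa74} for the preservation of convex sets. If $C$ is closed, this is
immediate from the scalar case, because $C$ is an intersection of countably many
closed half-spaces. However, Assumption~\ref{as:sup} also admits cones that are
not closed, such as the lexicographic cone. The coordinate argument in
\cite[Lemma~2.1]{CK24} only places the conditional expectation in the product of
the coordinate projections of $C$, so we include a proof. Its two cases reflect
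the known structure of finite-dimensional vector lattices \cite{Sch74,Wor18},
which we do not assume. A reader interested only in closed cones can skip it.

\begin{lemma}\label{lem:pos}
If $X,Y\in\sL_T$ and $X\preceq Y$, then
$\bE_t^\theta[X]\preceq\bE_t^\theta[Y]$ for all $t\in\cT$ and $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $H$ be a finite-dimensional space preordered by a convex cone $K\ni0$ so
that any two points have a supremum. Under any probability measure, let $U$ be
integrable with $U\in K$ a.s. We show that $M=\bE[U\,|\,\sF_t]$ lies in $K$
outside a null set in $\sF_t$. By Assumption~\ref{as:sup} at time $0$, this
applies to $K=C$ and $U=Y-X$, under $\bQ_\theta$ and under $\bP$, and gives the
lemma. We use induction on the codimension of $K\cap(-K)$ in $H$. The case
$K=H$ is trivial, so let $K\ne H$.

Suppose that $K\cup(-K)=H$. By separation, some linear functional $b\ne0$ is
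non-negative on $K$. Then $\{b>0\}$ misses $-K$, and so lies in $K$. Since
$b(M)\ge0$ a.s., only the event $A=\{b(M)=0\}\in\sF_t$ remains. On $A$ we have
$b(U)=0$ a.s., so $1_AU\in K\cap\ker b$. This cone totally preorders $\ker b$,
and the codimension has dropped by one. By induction, $1_AM\in K$.

Otherwise, choose $x\notin K\cup(-K)$ and a supremum $u$ of $0$ and $x$. Both
$u$ and $u-x$ lie in $K\setminus(-K)$. For $a\in\{u,u-x\}$ put
\[
K_a=K+\bR a=\{y:\ y+\lambda a\in K\text{ for all large }\lambda\}.
\]
A $K$-supremum $v$ of two points is also a $K_a$-supremum. Indeed, if $w$ is a
$K_a$-upper bound, then $w+\lambda a$ is a $K$-upper bound for large $\lambda$,
whence $w-v\in K_a$. The codimension has again dropped, so
$M\in K_u\cap K_{u-x}$ by induction. Finally, if $y$ lies in this intersection,
then $u+y/\lambda$ is a $K$-upper bound of $0$ and $x$ for large $\lambda$. It
therefore dominates $u$, and $y\in K$.
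\end{proof}

Define the \emph{worst-case conditional expectations} of $X\in\sL_T$ by
\[
\rho_tX={\vsup_{\theta\in\Theta}}^{t}\,\bE_t^\theta[X],\quad t\in\cT',
\qquad\qquad \rho_TX=X.
\]

\begin{lemma}\label{lem:rho}
Let $t\in\cT'$ and $X,Y\in\sL_T$. For all choices of suprema,
\[
\textup{(a)}\ \ X\preceq Y\ \Longrightarrow\ \rho_tX\preceq\rho_tY,
\qquad\qquad
\textup{(b)}\ \ \rho_tX\preceq\rho_t\rho_{t+1}X .
\]
\end{lemma}

\begin{proof}
For every $\theta$, Lemma~\ref{lem:pos} gives, in the respective cases,
\[
\bE_t^\theta[X]\preceq\bE_t^\theta[Y]\preceq\rho_tY,
\qquad
\bE_t^\theta[X]=\bE_t^\theta\bigl[\bE_{t+1}^\theta[X]\bigr]
\preceq\bE_t^\theta[\rho_{t+1}X]\preceq\rho_t\rho_{t+1}X .
\]
Now use that $\rho_tX$ is a least upper bound of the vectors $\bE_t^\theta[X]$.
\end{proof}

By (a), $X\simeq Y$ implies $\rho_tX\simeq\rho_tY$. Hence every composition of
the $\rho_t$ is determined up to $\simeq$, whichever suprema are chosen.

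\section{Dynamic programming for a general preorder}\label{sec:dpp}

The robust problem at time $t$ is to minimize $\rho_tL^\varphi$ with respect to
$\preceq$ over $\varphi\in\fA^t(S_t)$. Its value function is the set
\[
\cV_t(S_t)=\{\rho_tL^\varphi:\ \varphi\in\fA^t(S_t)\},\qquad t\in\cT .
\]
If $\cW$ assigns a subset of $\sL_{t+1}$ to each state at time $t+1$, one
backward step from $\cW$ gives
\begin{equation}\label{eq:step}
\cR_t(S_t,\cW)=\{\rho_tX:\ \varphi_t\in\fA_t(S_t),\
X\in\cW(S_{t+1}^{\varphi_t})\}.
\end{equation}
The full backward recursion is
\[
\cB_T(S_T)=\{\ell(S_T)\},\qquad\cB_t(S_t)=\cR_t(S_t,\cB_{t+1}),\quad t\in\cT'.
\]
We solve this recursion before making any comparison.

\begin{proposition}\label{prop:image}
Under Assumption~\ref{as:sup}, for all $t\in\cT'$ and all states $S_t$,
\begin{align*}
\cR_t(S_t,\cV_{t+1})&\simeq\{\rho_t\rho_{t+1}L^\varphi:\ \varphi\in\fA^t(S_t)\},\\
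\cB_t(S_t)&\simeq\{\rho_t\cdots\rho_TL^\varphi:\ \varphi\in\fA^t(S_t)\}.
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:adm}, choosing $\varphi_t\in\fA_t(S_t)$ and then
$\psi\in\fA^{t+1}(S_{t+1}^{\varphi_t})$ is the same as choosing
$\varphi=(\varphi_t,\psi)\in\fA^t(S_t)$, and $L^\psi=L^\varphi$. Substituting the
definition of $\cV_{t+1}$ into \eqref{eq:step} therefore gives the first
formula. The second holds at time $T$, and the same substitution carries it from
$t+1$ to $t$.
\end{proof}

\subsection{The weak principle}

\begin{theorem}[{\cite[Theorems~3.2 and~3.3]{CK24}}]\label{th:weak}
Let Assumption~\ref{as:sup} hold. Fix $t\in\cT'$ and a state $S_t$, and let
$\cW$ be either $\cR_t(S_t,\cV_{t+1})$ or $\cB_t(S_t)$. Then
$\cV_t(S_t)\preccurlyeq\cW$ and $\cV_t(S_t)\curlyeqprec\cW$, that is,
\[
\cW\subseteq\cV_t(S_t)+\sL_t(C),\qquad\cV_t(S_t)\subseteq\cW-\sL_t(C).
\]
\end{theorem}

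\begin{proof}
For every $\varphi\in\fA^t(S_t)$,
\begin{equation}\label{eq:chain}
\rho_tL^\varphi\ \preceq\ \rho_t\rho_{t+1}L^\varphi\ \preceq\ \cdots\ \preceq\
\rho_t\cdots\rho_TL^\varphi .
\end{equation}
Indeed, by Lemma~\ref{lem:rho}, each link results from applying the monotone map
$\rho_t\cdots\rho_{s-1}$ (the identity if $s=t$) to
$\rho_sL^\varphi\preceq\rho_s\rho_{s+1}L^\varphi$, for some $t\le s<T$. By
Proposition~\ref{prop:image}, the first, second and last terms of
\eqref{eq:chain} range over $\cV_t(S_t)$, $\cR_t(S_t,\cV_{t+1})$ and
$\cB_t(S_t)$, up to $\simeq$. The sets are thus ordered strategy by strategy,
which gives both relations.
\end{proof}

\subsection{The strong principle}

\begin{definition}[{\cite[Definition~3.4]{CK24}}]
The family $\Theta$ is \emph{$\preceq$-rectangular} if
$\rho_t\rho_{t+1}X\preceq\rho_tX$ for all $t\in\cT'$ and $X\in\sL_T$.
\end{definition}

\begin{theorem}[{\cite[Theorems~3.6--3.8]{CK24}}]\label{th:strong}
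In the setting of Theorem~\ref{th:weak}, suppose that $\Theta$ is
$\preceq$-rectangular. Then $\cV_t(S_t)\simeq\cW$. In particular,
$\cW\preccurlyeq\cV_t(S_t)$ and $\cW\curlyeqprec\cV_t(S_t)$, that is,
\[
\cV_t(S_t)\subseteq\cW+\sL_t(C),\qquad\cW\subseteq\cV_t(S_t)-\sL_t(C).
\]
If $\preceq$ is also antisymmetric, then
$\cV_t(S_t)=\cR_t(S_t,\cV_{t+1})=\cB_t(S_t)$.
\end{theorem}

\begin{proof}
Apply the same monotone maps to
$\rho_s\rho_{s+1}L^\varphi\preceq\rho_sL^\varphi$. This reverses every link of
\eqref{eq:chain}, so all its terms are equivalent. By
Proposition~\ref{prop:image}, so are the three sets. For an antisymmetric
preorder, equivalence is equality.
\end{proof}

\section{The component-wise partial order}\label{sec:comp}

Let $C=\bR^d_+$ and write $\le$ for $\preceq$. Suprema are coordinate-wise
maxima, so Assumption~\ref{as:sup} holds, and $\le$-rectangularity is the scalar
condition applied to each coordinate. Theorems~\ref{th:weak}
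and~\ref{th:strong} therefore contain \cite[Corollary~4.6]{CK24}.
Lemma~\ref{lem:rho} also gives the principle for the \emph{upper image}
\[
\cP_t(S_t)=\cl\bigl(\cV_t(S_t)+\sL_t(\bR^d_+)\bigr),
\]
where the closure is taken in the norm of $\sL_t$.

\begin{proposition}[{\cite[Proposition~4.7]{CK24}}]
Let $C=\bR^d_+$, let $t\in\cT'$, and let $S_t$ be a state. Then
$\cR_t(S_t,\cP_{t+1})\subseteq\cP_t(S_t)$. If $\Theta$ is $\le$-rectangular, then
$\cl\cR_t(S_t,\cP_{t+1})=\cP_t(S_t)$.
\end{proposition}

\begin{proof}
Positive linear operators between Banach lattices are continuous
\cite[Chapter~II, \S5]{Sch74}. Hence the operators $\bE_t^\theta$ are
continuous, and so is their maximum $\rho_t$.

Fix $\varphi_t\in\fA_t(S_t)$. If
$X\in\cV_{t+1}(S_{t+1}^{\varphi_t})+\sL_{t+1}(\bR^d_+)$, then
$X\ge\rho_{t+1}L^\varphi$ for some $\varphi\in\fA^t(S_t)$. Lemma~\ref{lem:rho}
gives $\rho_tX\ge\rho_tL^\varphi$, so $\rho_tX\in\cP_t(S_t)$. By continuity this
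membership extends to all $X\in\cP_{t+1}(S_{t+1}^{\varphi_t})$.

Under rectangularity, every $\varphi\in\fA^t(S_t)$ and $Y\in\sL_t(\bR^d_+)$
satisfy
\[
\rho_tL^\varphi+Y=\rho_t(\rho_{t+1}L^\varphi+Y)\in\cR_t(S_t,\cP_{t+1}).
\]
Taking closures gives the equality.
\end{proof}

\section{Example}\label{sec:ex}

The following variant of \cite[Example~5.1]{CK24} shows the effect of a strict
inequality in \eqref{eq:chain}.

\begin{example}
Let $T=2$ and $C=\bR^2_+$. Two coin tosses generate the filtration, and $\bP$ is
uniform. Under $\bQ_\theta$ the tosses are independent with probability of heads
$\theta\in\{1/4,3/4\}$. Let $\xi$ be the indicator that the tosses agree. The
only decision is made at time $0$, between the losses $L^\varphi=(\xi,1-\xi)$
and $L^\psi=(2/3,2/3)$.

Both models give $\bE_0^\theta[\xi]=5/8$. After either outcome of the first toss,
the two values of $\bE_1^\theta[\xi]$ are $1/4$ and $3/4$, so
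$\rho_1L^\varphi=(3/4,3/4)$. Therefore
\[
\cV_0=\bigl\{(\tfrac58,\tfrac38),(\tfrac23,\tfrac23)\bigr\},\qquad
\cB_0=\bigl\{(\tfrac34,\tfrac34),(\tfrac23,\tfrac23)\bigr\}.
\]
The inclusions of Theorem~\ref{th:weak} hold, and both inclusions of
Theorem~\ref{th:strong} fail. The robust criterion prefers $\varphi$, whereas the
recursion prefers $\psi$.

Now let the probability of heads be chosen from $\{1/4,3/4\}$ separately at each
of the three non-terminal nodes. The resulting eight models form a rectangular
family, because for each coordinate the maximizing choices at the nodes can be
made simultaneously. Then $\rho_0L^\varphi=(3/4,3/4)$ and $\cV_0=\cB_0$.
\end{example}

\end{document}
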